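# On rank structured Hessians, hidden partial separability and higher order methods

Claude

*Autonomous unpublished manuscript*

A Hessian matrix that is sparse at every point forces the function to be partially separable and its higher derivatives to be sparse. Many large problems have instead a dense Hessian matrix with off-diagonal blocks of low rank. We show that both conclusions have counterparts in this setting.

Let the $n$ variables be distributed over the nodes of a tree, and let the block of the Hessian matrix across each edge have rank at most $r$ at every point. Near each point of an open dense set, a smooth function with this property is the partial minimum of a partially separable function with at most $r$ hidden variables per edge. For the usual quasiseparable and hierarchically semiseparable trees, the Taylor polynomial of any fixed degree $p\ge3$ at every point is described by $O(nr^{p-1})$ numbers, as for a band matrix. Given these numbers, its value, gradient and Newton step cost $O(nr^{p-1})$ arithmetic operations, and an iteration of Halley's method costs $O(nr^2)$.

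Finally we prove an existence theorem for numerical rank. Suppose the Hessian matrices throughout a ball are close to hierarchical matrices with $L$ levels, and the $p$th derivative is bounded and Lipschitz continuous. Then this derivative is close to a tensor that can be applied in $O(n(rL)^{p-1})$ operations.

Keywords: Unconstrained optimization, rank structured matrices, partial separability, higher order methods, tensor computations

AMS Subject Classification: 65K05; 65F55; 90C06; 15A69

## 1 Introduction

Consider the minimization of a smooth function of many variables,

$$\min_{x\in\mathbb R^n} f(x).$$

Let $H=\nabla^2f$ and $\mathcal T=\nabla^3f$. Newton's method, the Halley class [1] and the tensor methods of [2] all work with a Taylor polynomial

$$m_p(s)=\sum_{j=0}^p\frac1{j!}\nabla^jf(x)[s,\dots,s]. \tag{1}$$

For large $n$ this polynomial can be stored only if it has structure.

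For sparse problems the structure is well understood. Griewank and Toint [3] proved that a function with a sparse Hessian matrix is partially separable. Gundersen and Steihaug [4, 5] observed that the zeros of $H$ induce zeros of $\mathcal T$. They proved that a Halley iteration costs at most five Newton iterations when $H$ has a skyline structure. For half bandwidth $r$ the tensor has $O(nr^2)$ nonzero elements.

Sparsity is easily lost. It disappears when variables are eliminated, when the function is replaced by its conjugate, or when a term of low rank is added to $H$. What remains is that the off-diagonal blocks have low rank. This property defines the quasiseparable [6, 7], hierarchically semiseparable [8] and hierarchical [9] matrices. It keeps Newton's method affordable, and it is used for inverse problems governed by differential equations [10]. But $H$ now has no zeros, and induced sparsity says nothing about $\mathcal T$. Numerical compression of derivative tensors is studied in [11]. Our question is whether rank structure of $H$ by itself forces structure on $f$ and on its higher derivatives.

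One consequence is elementary. For a fixed $s$, the matrix $\mathcal T[s]$ is a limit of difference quotients of $H$, so its off-diagonal ranks are at most $2r$. This describes $\mathcal T$ by $O(n^2r)$ numbers. For systems of equations the factor $n^2$ cannot be avoided. The Jacobian matrix of $F(x)=x+\phi(x)e_n$ has off-diagonal rank at most one, while $F''$ contains the arbitrary matrix $\nabla^2\phi$.

We show that gradients are much more rigid. Our starting point is the identity

$$f(x,y)=\operatorname*{stat}_{\xi,\eta}\ \{f(x,\eta)-f(\xi,\eta)+f(\xi,y)\}, \tag{2}$$

where stat denotes the stationary value. It holds locally when the mixed block $\nabla^2_{xy}f$ has constant rank $r$, with $\xi$ and $\eta$ in suitable coordinate subspaces of dimension $r$. For $r=0$ it is the identity behind the theorem of Griewank and Toint. For bilinear $f$ it is the skeleton decomposition of a matrix.

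Several ingredients come from earlier work. For quadratic functions, the passage from rank structure to a larger sparse problem is the realization theory of [6, 8]. Abelson [12] used the rank of the mixed block as a lower bound for the information that must cross a cut. The geometry of a single cut is the classical reduction of a canonical relation of constant rank [13, Section 21.2]. Our extension of (2) to trees is analogous to the cross interpolation formula for tensor trains [14]. The elimination in section 4.3 follows the pattern of Levitt and Martinsson [15] for matrices. Section 6 combines the maximal volume principle [16] with differentiation of a rank factorization, an idea used for exact ranks by Flanders [17] and by Cohen and Moshkovitz [18]. To our knowledge, the representation on trees and the resulting bounds for derivative tensors are new.

In section 2 we extend (2) to all cuts of a tree at once. The formula is local, and it is global when $H$ and the inverses of its pivot blocks are bounded. In section 3 we show that, where the ranks are locally constant, rank structure is the same as partial separability with hidden variables. Section 4 gives the storage and the cost of tensor computations at all points, and section 5 applies them to the Halley class. In section 6 we treat numerical rank and general hierarchical partitions.

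## 2 Rank Structure

Let a tree be given whose nodes $v$ hold disjoint, possibly empty, index sets $X_v$ with union $\{1,\dots,n\}$. Deleting an edge $e$ splits the tree into two *sides* $A$ and $\bar A$. The same letters denote the indices that the sides hold. Deleting a node $v$ leaves one side for each edge at $v$, and $S(v)$ is the set of these sides. Every side belongs to exactly one set $S(v)$.

For index sets $I$ and $J$, let $\mathbb R^I$ be the space of vectors in $\mathbb R^n$ supported in $I$. We write $x_I$, $\nabla_If$ and $H[I,J]$ for the corresponding parts of $x$, $\nabla f$ and $H$, and $x_v$ for $x_{X_v}$. Smooth means infinitely differentiable.

The *cut rank* of $e$ at $x$ is the rank of $H(x)[A,\bar A]$. We say that $f$ has *rank structure $r$* if all cut ranks are at most $r$ throughout its open domain. A point is *regular* if all cut ranks are constant near it. Since rank is lower semicontinuous, the regular points form an open dense set.

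For operation counts we assume that the tree has *block size $r$*, where $1\le r\le n$. This means that it has at most $4n/r$ nodes, each of degree at most three and with $|X_v|\le r$. There are two standard examples.

- A path whose nodes hold consecutive groups of $r$ indices covers the quasiseparable matrices of order $r$. These include band matrices of half bandwidth $r$, their inverses, and arrowhead matrices.
- A binary tree whose leaves hold between $r/2$ and $r$ indices gives the hierarchically semiseparable matrices.

In sections 2 and 3 the tree is arbitrary, $f$ is smooth, and a regular point has been moved to the origin. Let $r_e$ be the cut rank of $e$ there. Choose *pivots* $I_A\subseteq A$ and $I_{\bar A}\subseteq\bar A$, each with $r_e$ elements, so that $H(0)[I_A,I_{\bar A}]$ is nonsingular. The pivots of different edges may be chosen independently. For global statements we use the following assumption.

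(G) The function is defined on $\mathbb R^n$ and the cut ranks equal $r_e$ everywhere. The pivot blocks $H(x)[I_A,I_{\bar A}]$ are nonsingular, and their inverses and $H(x)$ are bounded on $\mathbb R^n$.

### 2.1 *A Single Cut*

Fix an edge $e$ with sides $A$ and $\bar A$. Let $w_A$ denote the variables with indices in $A\setminus I_A$, and let

$$N_A(x)=\{u\in\mathbb R^A:\ H(x)[\bar A,A]\,u=0\}.$$

Define $w_{\bar A}$ and $N_{\bar A}$ in the same way.

LEMMA 2.1 *Near the origin there is a smooth map $\pi_e$ into $\mathbb R^{I_A\cup I_{\bar A}}$ such that $(w_A,w_{\bar A},\pi_e)$ is a coordinate system with the following properties.*

*(a) We have $\pi_e(x)=x$ when $w_A$ and $w_{\bar A}$ vanish, and the derivative of $\pi_e$ has kernel $N_A\oplus N_{\bar A}$.*

*(b) Varying $w_A$ alone moves $x$ in a direction of $N_A$, and so leaves $x_{\bar A}$ and $\nabla_{\bar A}f$ unchanged. The same holds with the sides exchanged.*

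*Under (G) these coordinates are global.*

*Proof* The differential form

$$\omega=\sum_{i\in A,\ j\in\bar A}H_{ij}\,dx_j\wedge dx_i=d\Big(\sum_{i\in A}\frac{\partial f}{\partial x_i}\,dx_i\Big)$$

is closed and has constant rank $2r_e$. Its kernel is $N_A\oplus N_{\bar A}$. The kernel of a closed two-form of constant rank is involutive, so it is integrable by the theorem of Frobenius.

The rows of $H[\bar A,A]$ with indices in $I_{\bar A}$ span all its rows. The integral manifolds are therefore the graphs of the solutions of

$$\frac{\partial x_{I_A}}{\partial w_A}=-H[I_{\bar A},I_A]^{-1}H[I_{\bar A},A\setminus I_A],\qquad \frac{\partial x_{I_A}}{\partial w_{\bar A}}=0, \tag{3}$$

together with the two equations obtained by exchanging the sides. Let $\pi_e(x)$ be the point at which $w_A$ and $w_{\bar A}$ vanish on the integral manifold through $x$. This gives the coordinates, and (a) and (b) follow from (3).

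Under (G) the right hand sides in (3) are bounded. The solution through any point can then be continued along every ray in the variables $(w_A,w_{\bar A})$, and by integrability this defines a solution on the whole space. Hence the coordinates are global. □

We call the level sets of $\pi_e$ the *leaves* of $e$. By (b), each leaf is the product of a subset of $\mathbb R^A$ and a subset of $\mathbb R^{\bar A}$.

Let $R_Ax$ be the point obtained from $x$ by setting the coordinate $w_A$ to zero. It has the same part $x_{\bar A}$, and $x_A$ is replaced by

$$\zeta_A(x)=\pi_e(x)_{I_A}.$$

In the new coordinates, $\partial f/\partial w_A=(\partial x_A/\partial w_A)^T\nabla_Af$, and neither factor depends on $w_{\bar A}$. Hence

$$\Delta_A(x)=f(x)-f(R_Ax)\quad\text{depends only on } w_A \text{ and }\pi_e(x). \tag{4}$$

### 2.2 *The Skeleton Formula*

Introduce a variable $\zeta_A\in\mathbb R^{I_A}$ for every side $A$, and define

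$$y_v=x_v+\sum_{B\in S(v)}\zeta_B,\qquad c_e=\zeta_A+\zeta_{\bar A},$$

$$\Phi(x,\zeta)=\sum_v f(y_v)-\sum_e f(c_e). \tag{5}$$

The function $\Phi$ is partially separable. Up to sign, its elements are restrictions of $f$ to coordinate subspaces.

THEOREM 2.2 *The matrix $K=\nabla^2_{\zeta\zeta}\Phi(0,0)$ is nonsingular. For $x$ near the origin, $\zeta(x)=(\zeta_A(x))_A$ is the unique stationary point of $\Phi(x,\cdot)$ near zero, and*

$$f(x)=\Phi(x,\zeta(x)). \tag{6}$$

*Under (G), equation (6) holds for every $x\in\mathbb R^n$, and $\zeta(x)$ is the only stationary point.*

*Proof* Let $B$ and $B'$ be different sides in $S(v)$. Since $B\subseteq\overline{B'}$, we have $N_B\subseteq N_{\overline{B'}}$. By Lemma 2.1,

$$\text{varying } w_B \text{ alone changes neither } x_{B'} \text{ nor the leaf of any edge at } v. \tag{7}$$

Apply the maps $R_B$, $B\in S(v)$, to $x$ one after another. By (7) the result is $y_v$, evaluated at $\zeta=\zeta(x)$. By (4) and (7),

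$$f(y_v)=f(x)-\sum_{B\in S(v)}\Delta_B(x).$$

Similarly $c_e=R_{\bar A}R_Ax$, so

$$f(c_e)=f(x)-\Delta_A(x)-\Delta_{\bar A}(x).$$

Each side occurs once in each of the two sums in (5), so the terms $\Delta$ cancel. A tree has one more node than it has edges, and (6) follows.

Let $B\in S(v)$ belong to the edge $e$. Then

$$\nabla_{\zeta_B}\Phi=\nabla_{I_B}f(y_v)-\nabla_{I_B}f(c_e). \tag{8}$$

At $\zeta=\zeta(x)$ the points $y_v$ and $c_e$ lie on the same leaf of $e$, and both have $w_B=0$. They differ only in $w_{\bar B}$, so (8) vanishes by Lemma 2.1(b).

Now let $v$ be the endpoint of $e$ in $A$. Linearizing (8) for $B=\bar A$ at the origin and setting the result to zero gives

$$H[I_{\bar A},I_A]\,\zeta_A=H[I_{\bar A},A]\Big(x_v+\sum_{B\in S(v),\,B\ne\bar A}\zeta_B\Big). \tag{9}$$

The sides in the sum have fewer nodes than $A$. For $x=0$, induction gives $\zeta=0$, so $K$ is nonsingular. Local uniqueness follows from the implicit function theorem.

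Under (G) the proofs of (6) and of stationarity apply to every $x$. It remains to prove uniqueness, so let $\zeta$ be any stationary point. With $v\in A$ as above, the leaf through $c_e$ contains a point $y$ that equals $\zeta_{\bar A}$ on $\bar A$ and has the same $w_A$ as $y_v$. By Lemma 2.1(b) and (8),

$$\nabla_{I_{\bar A}}f(y)=\nabla_{I_{\bar A}}f(c_e)=\nabla_{I_{\bar A}}f(y_v).$$

With the other variables fixed, the map $x_{I_A}\mapsto\nabla_{I_{\bar A}}f(x)$ has a Jacobian matrix with uniformly bounded inverse. It is therefore injective by Hadamard's theorem [19, Section 5.3]. Thus $y=y_v$, and $y_v$ lies on the leaf of $c_e$ for every edge $e$ at $v$.

We claim that $x_A+\zeta_{\bar A}$ also lies on the leaf of $c_e$, and use induction on the number of nodes in $A$. Start from $y_v$ and replace $\zeta_B$ by $x_B$ for each $B\in S(v)$ other than $\bar A$. By the induction hypothesis and the product form of the leaves, each replacement is obtained by varying $w_B$ alone. The claim follows from (7). Applied to both sides, it shows that $x$ lies on the leaf of $c_e$. Hence $c_e=\pi_e(x)$ for every $e$. □

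For a tree with two nodes, (6) is the identity (2).

## 3 Rank Structure and Partially Separable Functions

Formula (6) uses $2r_e$ hidden variables on each edge, and its stationary point is in general a saddle point. We now halve the number of variables and obtain a minimum. Consider representations

$$f(x)=\min_z\ \sum_v\phi_v\big(x_v,(z_e)_{e\ni v}\big) \tag{10}$$

for $x$ near the origin. Here the elements $\phi_v$ are smooth, and the minimum is taken near a point $z^0$ that is the minimizer for $x=0$. The Hessian matrix of the sum with respect to $z$ is required to be positive definite there. On a path, the sum is a chained function in the sense of [4].

THEOREM 3.1 *Near a regular point, a smooth function has a representation (10) with $z_e\in\mathbb R^{r_e}$. If $H$ is positive definite at the point, every element can be chosen with a positive definite Hessian matrix. Conversely, in any representation (10) the dimension of $z_e$ is at least the cut rank of $e$.*

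*Proof* For the converse, eliminate all hidden variables except $z_e$. This leaves a sum $\phi(x_A,z_e)+\psi(z_e,x_{\bar A})$. Therefore

$$H[A,\bar A]=-\phi_{xz}(\phi_{zz}+\psi_{zz})^{-1}\psi_{zx},$$

which has rank at most the dimension of $z_e$.

For existence we use induction on the number of edges. With no edges there is nothing to prove. Otherwise fix an edge $e$, and let $\xi\in\mathbb R^{I_A}$ and $\eta\in\mathbb R^{I_{\bar A}}$. Put $M=H(0)[I_A,I_{\bar A}]$, and choose $\mu>0$ so that $G=\mu I-H(0)[I_A,I_A]$ is positive definite. For $z$ near $z^0=-\mu^{-1}\nabla_{I_A}f(0)$, define the local maxima

$$\psi(z,x_{\bar A})=\max_\xi\Big\{f(\xi+x_{\bar A})-\frac\mu2\|\xi-z\|^2\Big\},$$

$$\phi(x_A,z)=\max_\eta\big\{f(x_A+\eta)-\psi(z,\eta)\big\}.$$

At the base point, $\xi=0$ and $\eta=0$ are stationary. The two Hessian matrices are $-G$ and $-M^TG^{-1}M$, which are negative definite. Hence $\phi$ and $\psi$ are smooth. Since $\psi_{z\eta}=\mu G^{-1}M$ at the base point, we have there

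$$\phi_{zz}+\psi_{zz}=\psi_{z\eta}(M^TG^{-1}M)^{-1}\psi_{\eta z}=\mu^2G^{-1}. \tag{11}$$

Given $x$, put $\xi=\zeta_A(x)$, $\eta=\zeta_{\bar A}(x)$ and $z=\xi-\mu^{-1}\nabla_{I_A}f(\xi+\eta)$. By Lemma 2.1(b), $\nabla_{I_A}f(\xi+x_{\bar A})=\nabla_{I_A}f(\xi+\eta)$. So the same $\xi$ is the maximizer in $\psi(z,x_{\bar A})$ and in $\psi(z,\eta)$. Furthermore,

$$\nabla_\eta\psi(z,\eta)=\nabla_{I_{\bar A}}f(\xi+\eta)=\nabla_{I_{\bar A}}f(x_A+\eta),$$

so $\eta$ is the maximizer in $\phi(x_A,z)$. It follows that $\nabla_z\psi=\mu(\xi-z)=-\nabla_z\phi$. By (2),

$$\phi(x_A,z)+\psi(z,x_{\bar A})=f(x_A+\eta)-f(\xi+\eta)+f(\xi+x_{\bar A})=f(x).$$

Together with (11), this proves that $f=\min_z(\phi+\psi)$.

If $H(0)$ is positive definite, then by (11) so is the full Hessian matrix of $\phi+\psi$. Let $Q_\phi$ and $Q_\psi$ be the Schur complements onto $z$ of the Hessian matrices of $\phi$ and $\psi$. Their sum is positive definite. Add $\frac14(z-z^0)^T(Q_\psi-Q_\phi)(z-z^0)$ to $\phi$ and subtract it from $\psi$. Both Schur complements become $\frac12(Q_\phi+Q_\psi)$, so both Hessian matrices become positive definite.

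Regard $\phi$ as a function on the subtree $A$, with $z$ held by the endpoint of $e$. Let $e'$ be an edge of this subtree, and let $B$ be its side away from $e$. With $\eta(x_A,z)$ the maximizer and $z(x)$ the minimizer,

$$\nabla_B\phi(x_A,z)=(\nabla_Bf)(x_A+\eta(x_A,z)),\qquad \nabla_Bf(x)=(\nabla_B\phi)(x_A,z(x)).$$

Differentiate these identities with respect to the variables outside $B$. The first shows that the cut rank of $\phi$ at $e'$ is at most $r_{e'}$ near the base point. The second shows that it is at least $r_{e'}$ at the base point, and hence near it. The same holds for $\psi$ on $\bar A$.

The induction hypothesis now applies to $\phi$ and $\psi$. Substituting their representations gives (10). The Hessian matrix with respect to all hidden variables is positive definite, because its block for the new variables and the Schur complement (11) are. □

Thus, near regular points, elimination of variables from a partially separable problem is the only source of rank structure.

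## 4 Tensor Computations

In sections 4 and 5 the tree has block size $r$, and $p\ge3$ is fixed. Constants in $O(\cdot)$ depend only on $p$. We count operations in exact arithmetic.

### 4.1 *Number of Stored Elements*

At a regular point define the index sets

$$\mathcal B_v=X_v\cup\bigcup_{B\in S(v)}I_B,\qquad \mathcal B_e=I_A\cup I_{\bar A}.$$

The *stored elements* are the partial derivatives of order at most $p$ whose indices all lie in one of these sets. They take the place of the induced sparsity pattern of [4]. The other elements need not vanish, but they are determined by the stored ones.

THEOREM 4.1 *Let $f$ have rank structure $r$ on a tree of block size $r$.*

*(a) If $f$ is smooth and $x$ is regular, the Taylor polynomial (1) is determined by the pivots and the $O(nr^{p-1})$ stored elements at $x$.*

*(b) If $f$ is $p$ times continuously differentiable and $x$ is any point, then $m_p$ has rank structure $(p-1)r$ on $\mathbb R^n$. It is determined by any one of its regular points, together with its pivots and its $O(nr^{p-1})$ stored elements there.*

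*Proof* (a) There are at most $8n/r$ sets $\mathcal B_v$ and $\mathcal B_e$, each with at most $4r$ indices. This gives the count.

Move $x$ to the origin. Write $[t^j]$ for the Taylor coefficient of $t^j$, put $z(t)=z_1t+\dots+z_{p-1}t^{p-1}$, and define

$$\Psi(s,z)=\sum_{j=0}^p[t^j]\,\Phi(ts,z(t)),\qquad G_j(s,z)=[t^j]\,\nabla_\zeta\Phi(ts,z(t)),\quad 1\le j<p. \tag{12}$$

These polynomials involve only derivatives of $\Phi$ of order at most $p$ at the origin, and these are given by the stored elements. Each $G_j$ equals $Kz_j$ plus a polynomial in $s,z_1,\dots,z_{j-1}$. So the equations $G_j=0$ have a unique solution. By Theorem 2.2 it consists of the first $p-1$ Taylor coefficients of $\zeta(ts)$.

Since $\nabla_\zeta\Phi(0,0)=0$, the $p$th coefficient of $\zeta(ts)$ does not affect the terms of $\Phi(ts,\zeta(ts))$ of degree at most $p$. Hence (6) gives, for every $s\in\mathbb R^n$,

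$$m_p(s)=\Psi(s,z)\quad\text{where}\quad G_1(s,z)=\dots=G_{p-1}(s,z)=0. \tag{13}$$

(b) The matrix $\nabla^2m_p(s)$ is the value at $t=1$ of the Taylor polynomial of degree $p-2$ of $H(x+ts)$. That polynomial is the limit, as $h\to0$, of the polynomials that interpolate at $t=0,h,\dots,(p-2)h$. So $\nabla^2m_p(s)$ is a limit of linear combinations of $p-1$ matrices with cut ranks at most $r$. Its cut ranks are therefore at most $(p-1)r$.

Apply the proof of (a) to $m_p$ at a regular point. The index sets now have at most $(3p-2)r$ elements, and $m_p$ equals its own Taylor polynomial of degree $p$ at that point. □

The order $nr^{p-1}$ cannot be improved. Sums of arbitrary forms of degree $p$ in disjoint groups of $r$ consecutive variables have banded Hessian matrices. They have $\lfloor n/r\rfloor\binom{r+p-1}{p}$ independent coefficients.

### 4.2 *Operations with the Taylor Polynomial*

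Call a linear system *local of size $\nu$* if it has the following form. Each node and each edge carries at most $\nu$ unknowns. Each node carries at most $\nu$ equations, which involve only its own unknowns and those of its edges.

A solution of a consistent local system is found in $O(\nu^3)$ operations per node. Root the tree and work upwards. At each node, Gaussian elimination removes all unknowns except those on the edge to the parent. At most $\nu$ independent equations in these unknowns remain, and they are passed to the parent. Back substitution completes the solution.

THEOREM 4.2 *Let the data in Theorem 4.1(a) or (b) be given. For any $s$, the value $m_p(s)$ and the gradient $\nabla m_p(s)$ can be computed in $O(nr^{p-1})$ operations. If $\nabla^2m_p(s)$ is nonsingular, a linear system with this matrix can be solved at the same cost.*

*Proof* It suffices to treat (a), since (b) differs by a translation and a constant factor in the ranks. We use (13) and the Lagrangian $\mathcal L=\Psi+\sum_j\lambda_j^TG_j$. The computation has three steps.

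1) Solve $G_j=0$ for $z_j$, $j=1,\dots,p-1$. Then $m_p(s)=\Psi(s,z)$.

2) Solve $\nabla_z\mathcal L=0$ for $\lambda$. Then $\nabla m_p(s)=\nabla_s\mathcal L$.

3) Solve $\nabla^2\mathcal L\,(d,d_z,d_\lambda)=(b,0,0)$, where the Hessian matrix is taken in $(s,z,\lambda)$. Then $\nabla^2m_p(s)d=b$.

The Jacobian matrix of the constraints with respect to $z$ is block triangular, with $K$ on the diagonal. It is therefore nonsingular, and $m_p(s)$ is the nondegenerate stationary value of $\mathcal L$ in $(z,\lambda)$. This justifies steps 2 and 3.

For the cost, replace each element of $\Phi$ by its Taylor polynomial $\phi$ of degree $p$, and let $y(t)$ be its argument in (12). Its contributions to $\mathcal L$, $\nabla\mathcal L$ and $\nabla^2\mathcal L$ are formed from the coefficients in $t$ of $\phi$, $\nabla\phi$, $\nabla^2\phi$ and $\nabla^3\phi[\lambda_j]$ at $y(t)$. Each of the $O(r^p)$ monomials of $\phi$ contributes $O(1)$ operations.

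Assign the element $f(c_e)$ to one endpoint of $e$. Then $\mathcal L$ is a sum of terms, one for each node, that depend only on the variables of that node and its edges. The equation belonging to an edge variable is a sum of two parts, one from each endpoint. Introducing one of these parts as a new unknown on the edge makes each linear system above local of size $O(r)$. The total cost is $O\big((n/r)(r^p+r^3)\big)$. □

### 4.3 *Computing the Tensor from Directional Derivatives*

Evaluating the stored elements one at a time may be expensive. Automatic differentiation gives a whole vector $\mathcal T[s,s']$ at a constant multiple of the cost of $f$ [20]. We show that $O(r^2)$ such vectors suffice.

Work at a regular point moved to the origin, and write $N_A$ for $N_A(0)$. Let $Y_v$ and $C_e$ be the derivatives at the origin of $y_v$ and $c_e$, evaluated at $\zeta=\zeta(x)$. They are applied to a vector by the recursion (9). By Lemma 2.1, $Y_v$ is the projection onto $\mathbb R^{\mathcal B_v}$ with

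$$\ker Y_v=\bigoplus_{B\in S(v)}N_B. \tag{14}$$

Differentiate (6) three times along $s$. The terms with second and third derivatives of $\zeta$ vanish by stationarity, and we get

$$\mathcal T[s,s,s]=\sum_v\mathcal T[Y_vs,Y_vs,Y_vs]-\sum_e\mathcal T[C_es,C_es,C_es].$$

If $v$ is an endpoint of $e$, then $\ker Y_v\subseteq\ker C_e$, so $C_e=C_eY_v$. Hence there are symmetric tensors $\mathcal T_v$ on $\mathbb R^{\mathcal B_v}$ with

$$\mathcal T[s,s,s]=\sum_v\mathcal T_v[Y_vs,Y_vs,Y_vs]. \tag{15}$$

The maps $Y_v$ depend only on $H(0)$ and the pivots. By the same differentiation, any tensors $\mathcal T_v$ that satisfy (15) can replace the cubic terms of $\Phi$ in Theorem 4.2 with $p=3$.

THEOREM 4.3 *In the setting of Theorem 4.1(a), let the pivots and the stored elements of $H$ be known. For almost every choice of $s_1,\dots,s_{4r}\in\mathbb R^n$, the vectors $\mathcal T[s_i,s_j]$ determine $\mathcal T$. A representation (15) can be computed from them in $O(nr^8)$ operations.*

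*Proof* For almost every choice, the vectors $Y_vs_i$ span $\mathbb R^{\mathcal B_v}$ for every $v$. Let $E=\sum_vY_v^TE_vY_v$ with symmetric $E_v$, and suppose that $Es_i=0$ for all $i$. We show that $E=0$.

If $u\in N_A$ and $v\in\bar A$, then $Y_vu=0$ by (14), since $A$ is contained in a side in $S(v)$. Therefore

$$u^TEu'=0\qquad\text{for } u\in N_A,\ u'\in N_{\bar A}. \tag{16}$$

Root the tree, and let $A$ be the subtree of a node $v$. At the root put $N_A=\mathbb R^n$. We prove $EN_A=0$ by induction upwards. Let $u\in N_A$. The functional $u^TE$ vanishes on $N_B$ for the subtree $B$ of each child, by the induction hypothesis. If $v$ is not the root, it also vanishes on $N_{\bar A}$, by (16). So it factors through $Y_v$. Since it vanishes on every $s_i$, it is zero. At the root this gives $E=0$.

Let $\mathcal D$ be the difference of two tensors of the form (15) with the same data. Applying the result to $E=\mathcal D[s_i]$ gives $\mathcal D[s_i]=0$. Applying it to $E=\mathcal D[w]$ for arbitrary $w$ then gives $\mathcal D=0$.

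To compute the $\mathcal T_v$, put $\ell_{ij}(x,\zeta)=\sum_v\mathcal T_v[Y_vs_i,Y_vs_j,y_v]$. The data give the equations

$$K\lambda_{ij}=\nabla_\zeta\ell_{ij},\qquad \nabla_x\ell_{ij}-\nabla^2_{x\zeta}\Phi(0,0)\,\lambda_{ij}=\mathcal T[s_i,s_j].$$

They are linear in the unknowns $\mathcal T_v$ and $\lambda_{ij}$, and they are consistent. As in Theorem 4.2 they form a local system of size $O(r^3)$, which costs $O(r^9)$ operations per node. □

We have not tried to reduce the power of $r$ in this theorem.

## 5 The Halley Class and Unconstrained Optimization

Gundersen and Steihaug [4] wrote the member of the Halley class with parameter $\alpha$ as two linear systems. In terms of the cubic Taylor polynomial at the current iterate, these are

$$\nabla^2m_3(0)\,s^{(1)}=-\nabla m_3(0),\qquad \nabla^2m_3(\alpha s^{(1)})\,s^{(2)}=-\nabla m_3(s^{(1)}), \tag{17}$$

and the step is $s^{(1)}+s^{(2)}$. Indeed, $\nabla^2m_3(\alpha s^{(1)})=H+\alpha\mathcal T[s^{(1)}]$ and $\nabla m_3(s^{(1)})=\frac12\mathcal T[s^{(1)},s^{(1)}]$. As in [4], we leave out the cost of evaluating the derivatives, which here includes the choice of pivots. Theorem 4.2 with $p=3$ gives the following result.

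THEOREM 5.1 *Let $f$ be three times continuously differentiable, with rank structure $r$ on a tree of block size $r$. Assume that the matrices in (17) are nonsingular. Given the data in Theorem 4.1, one iteration of any method in the Halley class requires $O(nr^2)$ operations and $O(nr^2)$ storage.*

This is the order of the operation count for a Newton iteration with the standard direct solvers for band and rank structured matrices [4, 8]. Table 1 shows what is gained over induced sparsity when $H$ has no zeros.

Table 1. Orders of storage and of arithmetic operations.

| | Dense | Half bandwidth $r$ | Rank structure $r$ |
|---|---|---|---|
| Storage for $H$ | $n^2$ | $nr$ | $nr$ |
| Storage for $\mathcal T$ | $n^3$ | $nr^2$ | $nr^2$ |
| Storage for $m_p$ | $n^p$ | $nr^{p-1}$ | $nr^{p-1}$ |
| Newton iteration | $n^3$ | $nr^2$ | $nr^2$ |
| Halley iteration | $n^3$ | $nr^2$ | $nr^2$ |

## 6 Numerical Rank

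In applications the blocks usually have low rank only up to a tolerance. For problems in two or three space dimensions, this is expected only of blocks that couple separated regions. We now allow both.

A *hierarchical partition* with $L\ge1$ levels and constant $\kappa$ consists of nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of the indices into clusters. The partition $\mathcal P_0$ has one cluster, and $\mathcal P_L$ consists of single indices. On each level there is a reflexive and symmetric relation, called *near*, with two properties.

- Near clusters have near parents.
- For each cluster $I$, at most $\kappa$ clusters on its level have a parent near the parent of $I$.

Two clusters on the same level are *admissible* if they are not near but their parents are. For a uniform grid in a fixed dimension, with adjacent boxes near, $\kappa$ is a constant and $L=O(\log n)$ [9]. Every subset of the indices inherits a partition with the same $L$ and $\kappa$.

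The norm of a multilinear form is its largest absolute value on Euclidean unit vectors. We write $\sigma_j$ for the $j$th singular value.

THEOREM 6.1 *Let $p\ge3$, $r\ge1$ and $0\le\varepsilon\le1$. Assume that $\|\nabla^pf(x_0)\|\le1$ and that $\nabla^pf$ has Lipschitz constant one on the unit ball about $x_0$. Assume also that*

$$\sigma_{r+1}\big(H(x)[I,J]\big)\le\varepsilon$$

*for every $x$ in this ball and every admissible pair $I,J$. Then there is a $p$-linear form $\widetilde{\mathcal T}$ that can be evaluated by at most $Cn(rL)^{p-1}$ arithmetic operations with real constants, such that*

$$\|\nabla^pf(x_0)-\widetilde{\mathcal T}\|\le C(rL)^{p-1}\varepsilon^{1/(p-1)!}.$$

*The constant $C$ depends only on $p$ and $\kappa$.*

No gap in the singular values is assumed, and $n$ enters the error only through $L$. We first prove a lemma for one block.

LEMMA 6.2 *Let $q,k\ge1$, and let the matrix $M(w)=M(w_1,\dots,w_q)$ be linear in each of $q$ vectors. Assume that $\sigma_{k+1}(M(w))\le\delta<\tau$ for all unit vectors $w_i$. Then there are unit vectors $w^0_1,\dots,w^0_q$ and an integer $0\le j\le k$ with the following properties.*

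*The $j$ leading singular values of $M(w^0)$ are at least $\tau$. Let $U$ and $V$ contain the corresponding singular vectors. For unit vectors $y,y',w_1,\dots,w_q$, put $M_t=M(w^0_1+t_1w_1,\dots,w^0_q+t_qw_q)$. Then*

$$\Big|\,y^TM(w)y'-[t_1\cdots t_q]\ y^TM_tV\,(U^TM_tV)^{-1}\,U^TM_ty'\,\Big|\le3(4qk)^q\,\tau. \tag{18}$$

*If $\delta=0$ and $\tau$ is small enough, the left hand side is zero.*

*Proof* Let $\gamma_i$ be the maximum of $\sigma_1\cdots\sigma_i$ for $M(w)$ over unit vectors, with $\gamma_0=1$. Choose $j$ to maximize $\gamma_j/\tau^j$, and let $w^0$ attain $\gamma_j$. Then $\gamma_{j+1}\le\tau\gamma_j$. If $j\ge1$, then

$$\sigma_j(M(w^0))\ge\gamma_j/\gamma_{j-1}\ge\tau>\delta,$$

so $j\le k$. Define

$$D(t)=\det(U^TM_tV),\qquad N(t)=\det\big([U\ y]^TM_t[V\ y']\big),$$

with an empty determinant equal to one. By the formula for a Schur complement, the difference in (18) is $[t_1\cdots t_q]\,N(t)/D(t)$.

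With $M(w)$ in place of $M_t$, the two determinants are homogeneous of degrees $j$ and $j+1$ in each $w_i$. On unit vectors they are bounded by $\gamma_j$ and $\gamma_{j+1}$. By Banach's theorem [21], a homogeneous polynomial on a Euclidean space has the same norm as its symmetric multilinear form. We apply this in each $w_i$ in turn. The coefficient of $t^\beta$ is then bounded by $\gamma_j\prod_i\binom j{\beta_i}$ in $D$, and by $\gamma_{j+1}\prod_i\binom{j+1}{\beta_i}$ in $N$.

We have $D(0)=\gamma_j$. For complex $t$ with $|t_i|\le1/(4qk)$, it follows that

$$|D(t)|\ge(2-e^{1/4})\gamma_j,\qquad |N(t)|\le e^{1/2}\tau\gamma_j.$$

Hence $|N/D|\le3\tau$ there, and Cauchy's estimate gives (18). If $\delta=0$ and $\tau$ is small, then $j$ is the largest rank of $M(w)$. In that case $\gamma_{j+1}=0$ and $N=0$. □

*Proof of Theorem 6.1* Let $q=p-2$ and $0<h\le1/q$. For unit vectors $w_i$, consider the difference quotient

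$$h^{-q}\sum_{\Lambda\subseteq\{1,\dots,q\}}(-1)^{q-|\Lambda|}H\Big(x_0+h\sum_{i\in\Lambda}w_i\Big).$$

It differs from $\nabla^pf(x_0)[w_1,\dots,w_q]$ by at most $qh$ in norm. Each of its admissible blocks is within $2^q\varepsilon/h^q$ of a matrix of rank at most $k=2^qr$. Take $h=\varepsilon^{1/(p-1)}/q$, or let $h\to0$ if $\varepsilon=0$. Then the symmetric form $T=\nabla^pf(x_0)$ satisfies

$$\|T\|\le1,\qquad \sigma_{k+1}\big(T[w_1,\dots,w_{p-2}][I,J]\big)\le\delta \tag{19}$$

for all unit vectors and all admissible pairs, where $\delta=\min\{1,(1+(2q)^q)\varepsilon^{1/(p-1)}\}$. Property (19) is inherited by contractions of $T$ with unit vectors and by restrictions to subsets of the indices.

Now keep $k$ and $\delta$ fixed. We prove by induction on $p\ge2$ that every symmetric form of order $p$ satisfying (19) has a multilinear approximation with cost at most $C_pn(kL)^{p-1}$ and error at most

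$$e_p=C_p(kL)^{p-1}\delta^{1/(p-2)!}.$$

This implies the theorem. We take $C_p$ increasing in $p$. Forms of order one are evaluated exactly in $2n$ operations.

*Division into boxes.* At most $n\kappa^{p-1}$ index tuples are pairwise near on level $L$, and we keep their elements exactly. Every other tuple has a first level on which its clusters are not pairwise near. So it lies in exactly one *box* $I_1\times\dots\times I_p$ of clusters on a common level, whose parents are pairwise near and of which some pair is admissible.

A given cluster occurs in a given position in at most $\kappa^{p-1}$ boxes. On one level, the sizes of the sets $\Omega=I_1\cup\dots\cup I_p$ therefore sum to at most $p\kappa^{p-1}n$. For unit vectors $u_1,\dots,u_p$, the Cauchy–Schwarz inequality gives on each level

$$\sum_{\text{boxes}}\ \prod_{i=1}^p\|(u_i)_{I_i}\|\le\sum_{\text{boxes}}\|(u_1)_{I_1}\|\,\|(u_2)_{I_2}\|\le\kappa^{p-1}.$$

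So it suffices to approximate $T$ on each box with

$$\text{cost } O\big(|\Omega|\,k^{p-1}L^{p-2}\big)\quad\text{and error } O\big(k^{p-1}L^{p-2}\delta^{1/(p-2)!}\big). \tag{20}$$

For $p=2$, a truncated singular value decomposition does this.

*One box.* Let $p\ge3$ and $q=p-2$. If $ke_{p-1}>1$, then $e_p>1$ and the zero form approximates $T$ well enough. So assume $ke_{p-1}\le1$. By symmetry we may assume that $I_1,I_2$ is admissible. Apply Lemma 6.2 to

$$M(w)=T[w_1,\dots,w_q][I_1,I_2],\qquad w_i\in\mathbb R^{I_{i+2}},$$

with $\tau=2\delta^{1/q!}$, or with a sufficiently small $\tau$ if $\delta=0$.

For $\Lambda\subseteq\{1,\dots,q\}$, let $a_\Lambda$, $W_\Lambda$ and $b_\Lambda$ be the coefficients of $\prod_{i\in\Lambda}t_i$ in $y^TM_tV$, $U^TM_tV$ and $U^TM_ty'$. Let $\Sigma=W_\emptyset$, which is the diagonal matrix of the leading singular values. Expanding the inverse in (18) gives a bounded number of terms

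$$\pm\,a_{\Lambda_0}\Sigma^{-1}W_{\Lambda_1}\Sigma^{-1}\cdots W_{\Lambda_m}\Sigma^{-1}b_{\Lambda_{m+1}}. \tag{21}$$

Here the sets $\Lambda_i$ partition $\{1,\dots,q\}$, and only the first and the last may be empty. We have $a_\emptyset=y^TU\Sigma$ and $b_\emptyset=\Sigma V^Ty'$. After cancellation, each term therefore contains at most $q-1$ factors $\Sigma^{-1}$.

For nonempty $\Lambda$, each entry of $a_\Lambda$ or $b_\Lambda$ is a contraction of $T$ with fixed unit vectors, of order at most $p-1$. Each entry of $W_\Lambda$ is such a contraction of order at most $p-2$. Restrict these forms to $\Omega$ and replace them in (21) by the approximations from the induction hypothesis. The result is multilinear in $y,y',w_1,\dots,w_q$.

There are $O(k)$ forms of the first kind and $O(k^2)$ of the second. The remaining work is $O(k|\Omega|)$, since $j\le\min\{k,|\Omega|\}$. This gives the cost in (20).

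For unit arguments, each replaced factor has norm at most one and changes by at most $ke_{p-1}\le1$. Also $\|\Sigma^{-1}\|\le1/\tau$. For $\delta>0$, the error on the box is therefore

$$O\big(k^q\tau+k\,e_{p-1}\,\tau^{1-q}\big).$$

Since $\frac1{(q-1)!}-\frac{q-1}{q!}=\frac1{q!}$, this is the error in (20). For $\delta=0$ all errors vanish. □

For $p=3$ the error is proportional to $\sqrt\varepsilon$, and the assumptions say nothing about the tensor below this level. To see this, let $T$ be any symmetric tensor of norm one. Put $g(x)=\chi(\|x\|^2)T[x,x,x]/6$, where $\chi$ is a smooth cutoff that equals one near zero. For a small absolute constant $c$, the function $c\varepsilon^2g(x/\sqrt\varepsilon)$ satisfies the assumptions at $x_0=0$. Its third derivative there is $c\sqrt\varepsilon\,T$.

## 7 Conclusions

Near regular points, a smooth function whose Hessian matrix has low rank across the cuts of a tree is a partially separable function from which variables have been eliminated. The least number of hidden variables on an edge is the cut rank. On trees of block size $r$, the Taylor polynomials at every point can be stored and used at the same order of cost as in the banded case, although all their elements may be nonzero. With additional logarithmic factors, a compact approximation of the derivative tensors exists for hierarchical matrices of low numerical rank.

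The representation as a minimum is local, and the operation counts assume exact arithmetic. We have made no numerical experiments. Theorem 6.1 proves existence only, because the maximal volume points in Lemma 6.2 may be hard to find. An efficient and stable construction in that setting remains open.
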